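\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\vdelta}{\bm{\delta}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
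\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Implicit Regularization of\\ Infinitesimally Perturbed Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Liang and Fattahi showed that gradient descent with arbitrarily small perturbations finds an approximate second-order stationary point near an invariant low-dimensional region, provided that it starts near the region and the deviation rate is small. We give a short, self-contained proof of this theorem. The usual analysis of saddle escape expands the dynamics around a fixed Hessian and controls the accumulated error. We replace it by one application of Cauchy--Schwarz: the factor by which two trajectories separate in one step can decrease only in proportion to the distance they travel. The argument extends to thin nonconvex neighborhoods of the region. With retuned thresholds, it also lowers the logarithmic factor in the iteration count from a fourth power to a square.
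\end{abstract}

\section{Introduction}

\textit{Implicit regularization} is the preference of an algorithm for structured solutions that its objective does not ask for. Gradient descent (GD) shows such a preference in over-parameterized models. Started near zero, it recovers sparse vectors~\cite{VKR19} and low-rank matrices~\cite{LMZ18,SS21} from parameterizations that can also represent dense or full-rank ones.

Ma, Liang and Fattahi~\cite{MLF25} gave a general account of this behavior. They consider a smooth objective $f:\bR^d\to\bR$ and an \textit{implicit region} $\cM\subseteq\bR^d$ of structured points, which the algorithm does not know. Their main theorem~\cite[Theorem~3]{MLF25} concerns \textit{infinitesimally perturbed gradient descent} (IPGD). Suppose that GD preserves $\cM$, that the initial point is close to $\cM$, and that a curvature quantity called the \textit{deviation rate} is small. Then IPGD finds an $\epsilon$-approximate second-order stationary point (SOSP) close to $\cM$ in $\tilde O(\epsilon^{-2})$ iterations, and the perturbation radius $\gamma$ enters this count only through $\log^4(1/\gamma)$.

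\subsection{Our Goal}
Most of the work in that theorem goes into showing that a tiny perturbation suffices to leave a strict saddle point. This reduces to a question about two nearby trajectories.
\begin{tcolorbox}
\textit{Two GD trajectories initially differ along a direction of negative curvature. Why do they keep separating exponentially, although the Hessian changes as they move?}
\end{tcolorbox}
\noindent We give a direct answer and derive the whole theorem from it.

\subsection{Major Challenges}
The simplest earlier answer that we know of is the coupling lemma of Jin et al.~\cite{JNG21}, which \cite[Lemma~4]{MLF25} follows. It fixes the Hessian at the saddle and writes the difference of the trajectories as a matrix power plus a sum of propagated errors. An induction over the entire history then shows that the first term dominates. Every step contributes an error, so the trajectories must stay in a ball whose radius shrinks as the escape time grows. This costs two of the four logarithms.

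A second difficulty is that $f$ is assumed smooth only on a thin neighborhood of $\cM$, which need not be convex. The coupling lemma integrates the Hessian along the chord joining the two trajectories, and this chord can leave the neighborhood. The proof in~\cite{MLF25} does not discuss this point, but a complete proof has to handle it.

\subsection{Overview of Our Contributions}

\paragraph{Escape by monotonicity.}
The difference of two GD trajectories satisfies $\vdelta_{t+1}=\A_t\vdelta_t$ for \textit{symmetric} matrices $\A_t$. Let $\bu_t$ be its direction and $a_t=\norm{\vdelta_{t+1}}/\norm{\vdelta_t}$ its growth factor, so that $\A_t\bu_t=a_t\bu_{t+1}$. Cauchy--Schwarz and symmetry give
\begin{equation}\label{eq:key}
a_{t+1}\ \ge\ \inner{\bu_t}{\A_{t+1}\bu_{t+1}}\ \ge\ \inner{\A_t\bu_t}{\bu_{t+1}}-\norm{\A_{t+1}-\A_t}\ =\ a_t-\norm{\A_{t+1}-\A_t}.
\end{equation}
Since the Hessian is Lipschitz, the total loss is bounded by a multiple of the length of the trajectories, however many steps they take. Inequality~\eqref{eq:key} replaces the expansion, the error sum, the upper bound on $\norm{\vdelta_t}$, and the exit time in the earlier proof.

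\paragraph{Implicit regularization.}
We show directly that every possible run stays near $\cM$, without the auxiliary sequences and the rearrangement of perturbations in \cite[Lemmas~8 and~9]{MLF25}. For nonconvex neighborhoods we carry a Taylor remainder through~\eqref{eq:key}, which removes the need for chords. This yields the theorem of~\cite{MLF25} for the same algorithm and thresholds (Theorem~\ref{thm:MLF}).

\paragraph{A better rate.}
The proof also permits larger thresholds, with which $\log^4$ becomes $\log^2$ (Corollary~\ref{cor:square}).

\subsection{Related Work}

\paragraph{Saddle-avoiding algorithms.}
Ge et al.~\cite{GHJY15} proved polynomial-time escape for noisy GD, and Jin et al.~\cite{JGN17} reduced the dependence on dimension to $\log^4 d$. We keep the plan of~\cite{JGN17}, which is to show that the set of stuck points is thin in one direction. We also use the ``improve or localize'' principle of~\cite{JNJ18,JNG21}, as a bound on path length. Algorithms with a separate search for negative curvature achieve a single logarithm of $d$ and a better power of $\epsilon$~\cite{AL18,ZL21}. The trust-region method of~\cite{DJSB26} tolerates very small noise at logarithmic cost when critical points are nondegenerate. These results concern other algorithms and do not address closeness to $\cM$. The deviation rate and the one-step estimate in Lemma~\ref{lem:residual} are due to~\cite{MLF25}; we include a proof.

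\paragraph{Logarithmic convexity.}
For a constant matrix, \eqref{eq:key} is the classical monotonicity of norm ratios in the symmetric power method. Its continuous counterpart is the logarithmic convexity method of Agmon and Nirenberg~\cite{AN63,AN67}. In optimization, the closest result we know is the sequential monotonicity of Dixit, G\"urb\"uzbalaban and Bajwa~\cite[Theorem~2]{DGB21}: near a nondegenerate saddle, a GD trajectory that starts to move away keeps doing so. Our contribution is to apply this kind of monotonicity to a pair of trajectories and to charge its loss to their length. No nearby critical point or spectral gap is needed.

\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\bB_{\z}(\gamma)$ for the closed ball of radius $\gamma$ about $\z$. The set $\cM$ is nonempty and closed, and $\cN_{\cM}(\tau)=\{\x:\dist(\x,\cM)\le\tau\}$. For each $\x$ we fix a nearest point $\x^\sharp\in\cM$ and put $\x^\perp=\x-\x^\sharp$. A symmetric matrix splits spectrally as $\mH=\mH_++\mH_-$ with $\mH_+\succeq0\succeq\mH_-$. A \textit{GD update} is the map $\x\mapsto\x-\eta\nabla f(\x)$.

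\section{Main Results}

Throughout, $f$ is twice differentiable and bounded below, and $\Delta_f=f(\x_0)-\inf f$ is the gap at the initial point of the algorithm. We call $f$ \textit{$(L,\rho)$-smooth on $\cU\subseteq\bR^d$} if
\[
\norm{\nabla f(\x)-\nabla f(\y)}\le L\norm{\x-\y},\qquad
\norm{\nabla^2f(\x)-\nabla^2f(\y)}\le\rho\norm{\x-\y}\qquad\text{for all }\x,\y\in\cU.
\]
Fix a tolerance $\epsilon>0$ and a failure probability $\chi\in(0,1)$. The natural scales of curvature and length are
\[
\mu=\sqrt{\rho\epsilon},\qquad \ell=\sqrt{\epsilon/\rho},\qquad\text{so that}\quad \mu=\rho\ell,\quad\epsilon=\mu\ell.
\]

\begin{definition}[Approximate SOSP]
A point $\x$ is an $\epsilon$-SOSP if $\norm{\nabla f(\x)}\le\epsilon$ and $\nabla^2f(\x)\succeq-\mu\I$. It is an $\epsilon$-$\cM$-SOSP if moreover $\norm{\x^\perp}\le\epsilon/L$.
\end{definition}

\subsection{Convergence to Approximate SOSPs}
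Algorithm~\ref{alg} is \cite[Algorithm~1]{MLF25} with its iterations grouped into blocks and $K$ written for $T_{\mathrm{escape}}$. We call one execution of the \textbf{else} branch a \textit{round}.

\begin{algorithm}[ht]
\caption{IPGD}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} initial point $\x_0$, parameters $\eta,\gamma,G,F>0$, integer $K\ge1$.
\State $\x\gets\x_0$
\Loop
\If{$\norm{\nabla f(\x)}>G$}
\State apply one GD update to $\x$
\Else
\State $\z\gets\x$; draw $\x$ uniformly from $\bB_{\z}(\gamma)$; apply $K$ GD updates to $\x$
\State \textbf{if} $f(\x)\ge f(\z)-F$ \textbf{then return} $\z$
\State apply one more GD update to $\x$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

We first state the results for general thresholds. Set
\begin{equation}\label{eq:TN}
T=(K+1)\Big(1+\frac{\Delta_f}{F}\Big)+\frac{2\Delta_f}{\eta G^2},\qquad N=\frac{2T}{K}.
\end{equation}
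Rounds start at least $K+1$ updates apart, so at most $1+T/(K+1)\le N$ of them start within the first $T$ updates.

\begin{definition}[Admissible parameters]
The parameters are admissible if $\eta\le1/L$, $G\le\epsilon$, $\gamma\le\epsilon/L$, and some $\Lambda\ge1$ satisfies
\begin{equation}\label{eq:adm}
K\ge\frac{3\Lambda}{\eta\mu},\qquad F+2\epsilon\gamma\le\frac{\epsilon\ell}{10^4\Lambda},\qquad e^{\Lambda}\ge\frac{Nd\ell}{\chi\gamma}.
\end{equation}
\end{definition}

\begin{theorem}[Convergence to an approximate SOSP]\label{thm:global}
Let $f$ be $(L,\rho)$-smooth on $\bR^d$. With admissible parameters, IPGD stops within $T$ updates, and its output is an $\epsilon$-SOSP with probability at least $1-\chi$.
\end{theorem}

\subsection{Implicit Regularization}

\begin{definition}[Deviation rate~\cite{MLF25}]
With $\mH=\nabla^2f(\x^\sharp)$, let
\[
r(\x)=-\frac{\inner{\x^\perp}{(\mH_++3\mH_-)\x^\perp}}{\norm{\x^\perp}^2},\qquad R(\tau)=\sup_{\x\in\cN_{\cM}(\tau)}r(\x),
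\]
where $r(\x)=0$ for $\x\in\cM$.
\end{definition}

\begin{theorem}[Convergence to an approximate $\cM$-SOSP]\label{thm:main}
Let $f$ be $(L,\rho)$-smooth on $\cN_{\cM}(\tau)$, where $\tau\ge\epsilon/L$, and let the parameters be admissible. Suppose that for some $B\ge0$:
\begin{itemize}
\item[C1] $\x-h\nabla f(\x)\in\cM$ for all $\x\in\cM$ and $0<h\le\eta$;
\item[C2] $\norm{\x_0^\perp}+N\gamma\le e^{-B-1}\min\{\epsilon/L,\ 1/(\eta\rho T)\}$;
\item[C3] $R(\tau)\le B/(\eta T)$.
\end{itemize}
Then IPGD stops within $T$ updates, and its output is an $\epsilon$-$\cM$-SOSP with probability at least $1-\chi$.
\end{theorem}

\subsection{Explicit Rates}
Put $\alpha=\log(1/\gamma)$ and $\beta=\log(\rho d\Delta_f/(\chi\epsilon))$. The thresholds of~\cite{MLF25} are
\begin{equation}\label{eq:MLF}
F=\frac{\epsilon\ell}{C(\alpha^3+\beta^3)},\qquad G=\frac{\epsilon}{C\alpha^2},\qquad K=\Big\lceil\frac{C(\alpha+\beta)}{\eta\mu}\Big\rceil,
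\end{equation}
where $C$ is a sufficiently large absolute constant. These formulas presuppose that $\epsilon$ is small relative to the scales of the problem: rescaling $f$ and $\epsilon$ together can give $\beta$ any value, even a negative one. We spell out this convention, which~\cite{MLF25} leaves inside its $O(\cdot)$ notation, as
\begin{equation}\label{eq:small}
\mu\le L,\qquad \epsilon\ell\le\Delta_f,\qquad \alpha,\beta\ge1,\qquad \log(1/\rho),\ \log(1/m)\le4\beta,
\end{equation}
where $m$ is the length specified in each part of the next theorem. For given $L,\rho,\Delta_f>0$, these inequalities hold for all small enough $\epsilon$, uniformly in $d$, $\chi$, $\eta$ and the permitted $\gamma$. Any fixed constant could replace the $4$. Theorems~\ref{thm:global} and~\ref{thm:main} need no such convention.

\begin{theorem}[Theorems 2 and 3 of~\cite{MLF25}]\label{thm:MLF}
For every $B\ge0$ there is $c>0$, depending only on $B$ and $C$, with the following property. Run IPGD with $\eta\le1/L$ and thresholds~\eqref{eq:MLF}, under convention~\eqref{eq:small}, and let
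\[
\bar T=\frac{12C^2\Delta_f(\alpha+\beta)^4}{\eta\epsilon^2}
=O\Big(\frac{\Delta_f}{\eta\epsilon^2}\Big(\log^4\frac1\gamma+\log^4\frac{\rho d\Delta_f}{\chi\epsilon}\Big)\Big).
\]
\begin{itemize}
\item[(a)] Let $f$ be $(L,\rho)$-smooth on $\bR^d$, and let $\gamma\le c\min\{m\beta^{-4},\epsilon/L\}$ with $m=\ell$. Then, with probability at least $1-\chi$, IPGD returns an $\epsilon$-SOSP within $\bar T$ updates.
\item[(b)] Let $f$ be $(L,\rho)$-smooth on $\cN_{\cM}(\tau)$ with $\tau\ge\epsilon/L$. Assume C1, $R(\tau)\le B/(\eta\bar T)$, and
\[
\norm{\x_0^\perp}\le c\min\Big\{\frac\epsilon L,\frac1{\eta\rho\bar T}\Big\},\qquad
\gamma\le c\,m\beta^{-7}\quad\text{with}\quad m=\min\Big\{\frac{\epsilon^{5/2}}{\sqrt\rho L\Delta_f},\frac{\epsilon^{7/2}}{\rho^{3/2}\Delta_f^2}\Big\}.
\]
Then, with probability at least $1-\chi$, IPGD returns an $\epsilon$-$\cM$-SOSP within $\bar T$ updates.
\end{itemize}
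\end{theorem}

The threshold $F$ in~\eqref{eq:MLF} is divided by three logarithms, whereas~\eqref{eq:adm} asks for one. This leaves room for a faster choice.

\begin{corollary}[A squared logarithm]\label{cor:square}
Let $\Lambda=C\log(d\Delta_f/(\chi\epsilon\gamma))$, where the logarithm is at least $1$ and $C$ is a large absolute constant. Suppose that $\eta\le1/L$, $\mu\le L$, $\epsilon\ell\le\Delta_f$ and $\gamma\le\min\{\epsilon/L,\ \ell/(4\cdot10^4\Lambda)\}$. Then $G=\epsilon$, $F=\epsilon\ell/(2\cdot10^4\Lambda)$ and $K=\lceil3\Lambda/(\eta\mu)\rceil$ are admissible, and Theorems~\ref{thm:global} and~\ref{thm:main} apply with
\[
T=O\Big(\frac{\Delta_f}{\eta\epsilon^2}\log^2\frac{d\Delta_f}{\chi\epsilon\gamma}\Big).
\]
\end{corollary}

\section{Establishing Convergence to an Approximate SOSP}\label{sec:sosp}

In this section the parameters are admissible and $f$ is $(L,\rho)$-smooth on a set $\cU$ with the following property, which is trivial for $\cU=\bR^d$.
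\begin{itemize}
\item[(S)] Whatever perturbations are drawn, $\cU$ contains the segment traversed by each of the first $T$ updates, and the ball $\bB_{\z}(\gamma)$ of each round that starts within them.
\end{itemize}
We bound the number of updates first, and then the probability of returning a saddle point. In the lemmas, $(\x_t)$ and $(\y_t)$ denote arbitrary unperturbed GD trajectories.

\begin{lemma}[Descent and path length]\label{lem:length}
If the segments $[\x_t,\x_{t+1}]$, $t<k$, lie in $\cU$, then
\[
f(\x_t)-f(\x_{t+1})\ge\frac{\norm{\x_{t+1}-\x_t}^2}{2\eta}\quad(t<k),\qquad
\sum_{t<k}\norm{\x_{t+1}-\x_t}\le\sqrt{2\eta k\,\big(f(\x_0)-f(\x_k)\big)}.
\]
\end{lemma}
\begin{proof}
Taylor's formula gives $f(\x_{t+1})-f(\x_t)\le(-1/\eta+L/2)\norm{\x_{t+1}-\x_t}^2$, and $L\le1/\eta$. Summing and applying Cauchy--Schwarz gives the second claim.
\end{proof}

\begin{proposition}[Iteration count]\label{prop:count}
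Every run of IPGD stops within $T$ updates.
\end{proposition}
\begin{proof}
Suppose that the loop is about to be repeated and that at most $T$ updates have been made. By (S) and Lemma~\ref{lem:length}, each large-gradient update so far has lowered $f$ by at least $\eta G^2/2$. Each completed round has lowered it by more than $F$, by the stopping test and Lemma~\ref{lem:length} for its last update. Hence at most $2\Delta_f/(\eta G^2)+(K+1)\Delta_f/F=T-(K+1)$ updates have been made, and the next pass through the loop also ends within $T$ updates. The claim follows by induction.
\end{proof}

The next lemma is the main step.

\begin{lemma}[Short trajectories separate]\label{lem:expand}
Let $\bv$ be a unit vector with $\inner{\bv}{\nabla^2f(\z)\bv}\le-\mu$, and let $\x_0,\y_0\in\bB_{\z}(\gamma)$ differ by a nonzero multiple of $\bv$. Put
\[
\vdelta_t=\y_t-\x_t,\qquad s_t=\norm{\x_{t+1}-\x_t}+\norm{\y_{t+1}-\y_t}.
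\]
Suppose that $\cU$ contains $\bB_{\z}(\gamma)$ and the first $k$ segments of both trajectories. If $\gamma+\sum_{t<k}s_t\le\ell/10$, then $\norm{\vdelta_k}\ge(1+\eta\mu/2)^k\norm{\vdelta_0}$.
\end{lemma}
\begin{proof}[Proof for convex $\cU$]
We have $\vdelta_{t+1}=\A_t\vdelta_t$ with the symmetric matrices
\[
\A_t=\I-\eta\int_0^1\nabla^2f\big((1-\theta)\x_t+\theta\y_t\big)\,d\theta,\qquad\text{and}\qquad\norm{\A_{t+1}-\A_t}\le\eta\rho s_t.
\]
Let $\bu_t=\vdelta_t/\norm{\vdelta_t}$ and $a_t=\norm{\vdelta_{t+1}}/\norm{\vdelta_t}$. Then $a_0\ge\inner{\bv}{\A_0\bv}\ge1+\eta\mu-\eta\rho\gamma$. Applying~\eqref{eq:key} successively gives
\[
a_t\ge1+\eta\mu-\eta\rho\Big(\gamma+\sum_{j<t}s_j\Big)\ge1+\frac{\eta\mu}2\qquad(t<k).
\]
In particular, each $\vdelta_{t+1}$ is nonzero, so the next direction is defined. Multiplying these bounds proves the claim.
\end{proof}

The convex case suffices for Theorem~\ref{thm:global}, and for Theorem~\ref{thm:main} when $\cM$ is convex. The general case is proved at the end of Section~\ref{sec:implicit}.

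\begin{proposition}[Escaping a saddle point]\label{prop:escape}
If a round starts at a point $\z$ with $\lambda_{\min}(\nabla^2f(\z))<-\mu$, then, given the past, it returns $\z$ with probability at most $\chi/N$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:count} and (S), $\cU$ contains $\bB_{\z}(\gamma)$ and the first $K$ segments of every trajectory that starts there. In particular $\mu<\norm{\nabla^2f(\z)}\le L$, so $\eta\mu\le1$. Thus $k=\lceil3\Lambda/(\eta\mu)\rceil$ satisfies
\[
k\le K,\qquad k\le\frac{4\Lambda}{\eta\mu},\qquad (1+\eta\mu/2)^k\ge e^{k\eta\mu/3}\ge e^\Lambda.
\]
Call a point $\x_0\in\bB_{\z}(\gamma)$ \textit{stuck} if its trajectory has $f(\x_K)\ge f(\z)-F$. For such a point, $f(\x_k)\ge f(\z)-F$ by descent, while $f(\x_0)\le f(\z)+G\gamma+L\gamma^2/2\le f(\z)+2\epsilon\gamma$. By Lemma~\ref{lem:length} and~\eqref{eq:adm}, its first $k$ segments have total length at most
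\[
\sqrt{2\eta k(F+2\epsilon\gamma)}\le\sqrt{8\epsilon\ell/(10^4\mu)}<0.03\,\ell.
\]
Also $\gamma\le10^{-4}\ell$ by~\eqref{eq:adm}. Let $\bv$ be a unit eigenvector for $\lambda_{\min}(\nabla^2f(\z))$. Lemma~\ref{lem:expand} applies to any two distinct stuck points on a line parallel to $\bv$, and gives
\[
e^\Lambda\norm{\vdelta_0}\le\norm{\vdelta_k}\le2\gamma+0.06\,\ell\le\ell.
\]
So the closed set of stuck points meets each such line in a set of diameter at most $\ell e^{-\Lambda}$. By Fubini's theorem its volume is at most $\ell e^{-\Lambda}V$, where $V$ is the $(d-1)$-dimensional volume of an equatorial section of the ball. The ball contains the double cone over that section, of volume $2\gamma V/d$. The probability of drawing a stuck point is therefore at most $d\ell e^{-\Lambda}/(2\gamma)\le\chi/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Take $\cU=\bR^d$. By Proposition~\ref{prop:count}, IPGD stops within $T$ updates, and hence within $N$ rounds. Its output $\z$ has $\norm{\nabla f(\z)}\le G\le\epsilon$. By Proposition~\ref{prop:escape} and a union bound over the rounds, $\nabla^2f(\z)\succeq-\mu\I$ with probability at least $1-\chi$.
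\end{proof}

\section{Establishing Implicit Regularization}\label{sec:implicit}

We now work under the hypotheses of Theorem~\ref{thm:main}, with $\cU=\cN_{\cM}(\tau)$. We verify (S), and then prove Lemma~\ref{lem:expand} without convexity.

\begin{lemma}[One-step residual bound; cf.\ {\cite[Proposition~1]{MLF25}}]\label{lem:residual}
For $\x\in\cU$ and $0\le h\le\eta$,
\[
\dist\big(\x-h\nabla f(\x),\cM\big)\le\Big(1+\frac h2r(\x)+\frac{h\rho}2\norm{\x^\perp}\Big)\norm{\x^\perp}.
\]
\end{lemma}
\begin{proof}
Let $\mH=\nabla^2f(\x^\sharp)$. The point $\x^\sharp-h\nabla f(\x^\sharp)$ lies in $\cM$ by C1, and $[\x^\sharp,\x]\subseteq\cU$. By Taylor's formula, the left side is thus at most $\norm{(\I-h\mH)\x^\perp}+h\rho\norm{\x^\perp}^2/2$. Since $\x^\sharp$ is interior to $\cU$, we have $\norm{h\mH}\le1$, and comparing eigenvalues gives $(\I-h\mH)^2\preceq\I-h(\mH_++3\mH_-)$. Hence $\norm{(\I-h\mH)\x^\perp}\le\sqrt{1+hr(\x)}\,\norm{\x^\perp}\le(1+hr(\x)/2)\norm{\x^\perp}$.
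\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w=\min\{\epsilon/L,1/(\eta\rho T)\}\le\tau$. Starting within distance $w$ of $\cM$, a GD update, or any fraction of one, multiplies the distance to $\cM$ by at most $1+(B+1)/T$, by Lemma~\ref{lem:residual} and C3. A perturbation adds at most $\gamma$. By induction and C2, after $t\le T$ updates and $n\le N$ arbitrary perturbations the distance is at most
\[
\Big(1+\frac{B+1}T\Big)^t\big(\norm{\x_0^\perp}+n\gamma\big)\le e^{B+1}\big(\norm{\x_0^\perp}+N\gamma\big)\le w.
\]
This proves (S). Propositions~\ref{prop:count} and~\ref{prop:escape} and the same union bound show that IPGD stops within $T$ updates and returns an $\epsilon$-SOSP with probability at least $1-\chi$. The output is one of the iterates, so it lies within $w\le\epsilon/L$ of $\cM$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand} for general $\cU$]
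Keep $\bu_t$ and $a_t$ as before, and write $\mH(\cdot)=\nabla^2f(\cdot)$. Instead of averaging the Hessian over a chord, we evaluate it at $\x_t$ and keep the remainder:
\[
\A_t=\I-\eta\mH(\x_t),\qquad \bE_t=\nabla f(\y_t)-\nabla f(\x_t)-\mH(\x_t)\vdelta_t,\qquad \be_t=-\eta\bE_t/\norm{\vdelta_t}.
\]
Then $a_t\bu_{t+1}=\A_t\bu_t+\be_t$ and $\norm{\A_{t+1}-\A_t}\le\eta\rho s_t$. Fix $t<k$ and suppose that $a_t\ge1$.

\smallskip\noindent\textit{The remainder changes slowly.}
Let $\x^\theta=(1-\theta)\x_t+\theta\x_{t+1}$, and define $\y^\theta$ likewise. Integrating the Hessian along these two segments, both in $\cU$, gives
\[
\begin{aligned}
\bE_{t+1}-\bE_t=\int_0^1\Big[&\big(\mH(\y^\theta)-\mH(\x^\theta)\big)(\y_{t+1}-\y_t)\\
&+\big(\mH(\x^\theta)-\mH(\x_{t+1})\big)\vdelta_{t+1}+\big(\mH(\x_t)-\mH(\x^\theta)\big)\vdelta_t\Big]\,d\theta.
\end{aligned}
\]
As $a_t\ge1$, both $\norm{\vdelta_t}$ and $\norm{\y^\theta-\x^\theta}$ are at most $\norm{\vdelta_{t+1}}$. The integrand thus has norm at most $\rho s_t\norm{\vdelta_{t+1}}$, so $\norm{\be_{t+1}-\be_t/a_t}\le\eta\rho s_t$.

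\smallskip\noindent\textit{The corrected growth factor is almost monotone.}
Put
\[
b_t=a_t+\inner{\be_t}{\bu_t}-2\norm{\be_t}\le a_t,\qquad \psi(\be)=\inner{\be}{\bu_t+\bu_{t+1}}-2\norm{\be}.
\]
The function $\psi$ is nonpositive, positively homogeneous and $4$-Lipschitz. Hence $\psi(\be_{t+1})\ge\psi(\be_t)/a_t-4\eta\rho s_t\ge\psi(\be_t)-4\eta\rho s_t$. We now repeat~\eqref{eq:key}, using $a_{t+1}\ge\inner{\bu_t}{\A_{t+1}\bu_{t+1}+\be_{t+1}}$ and $a_t=\inner{\A_t\bu_t+\be_t}{\bu_{t+1}}$:
\[
b_{t+1}\ge\inner{\bu_t}{\A_{t+1}\bu_{t+1}}+\psi(\be_{t+1})\ge\inner{\A_t\bu_t}{\bu_{t+1}}+\psi(\be_t)-5\eta\rho s_t=b_t-5\eta\rho s_t.
\]

The initial chord lies in $\bB_{\z}(\gamma)$, so $\norm{\be_0}\le\eta\rho\norm{\vdelta_0}/2\le\eta\rho\gamma$. Therefore $b_0\ge\inner{\bv}{\A_0\bv}-4\norm{\be_0}\ge1+\eta\mu-5\eta\rho\gamma$. By induction,
\[
a_t\ge b_t\ge1+\eta\mu-5\eta\rho\Big(\gamma+\sum_{j<t}s_j\Big)\ge1+\frac{\eta\mu}2\qquad(t<k),
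\]
where each instance supplies the assumption $a_t\ge1$ for the next. Multiplying these bounds proves the lemma.
\end{proof}

\section{Establishing the Explicit Rates}

It remains to substitute the thresholds. Write $D=\Delta_f/(\epsilon\ell)\ge1$, and note that $\Delta_f/(\eta\epsilon^2)=D/(\eta\mu)$ and $\eta\mu\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:MLF}]
Let $\sigma=\alpha+\beta\ge2$. From~\eqref{eq:MLF} we get $\Delta_f/F\le C\sigma^3D$, $\Delta_f/(\eta G^2)\le C\sigma^3DK$ and $K\le2C\sigma/(\eta\mu)$. Hence~\eqref{eq:TN} gives
\[
T\le6C\sigma^3DK\le\bar T,\qquad N\le12C\sigma^3D.
\]
Let $p=4$ in case (a) and $p=7$ in case (b), and put $q=\gamma\beta^p/m\le c\le1$. Since $\alpha=\log(1/m)+p\log\beta+\log(1/q)$, convention~\eqref{eq:small} gives $\sigma\le\beta(12+\log(1/q))$. Consequently
\begin{equation}\label{eq:absorb}
\gamma\sigma^p/m\le q\big(12+\log(1/q)\big)^p,\qquad\text{which tends to $0$ uniformly as $c\to0$.}
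\end{equation}
In case (b), $m=\min\{\epsilon/(LD),\ell/D^2\}$. So in both cases $m\le\ell$, $\gamma\le\epsilon/L$ and $G\le\epsilon$.

Take $\Lambda=\sqrt C\sigma$. The first condition in~\eqref{eq:adm} holds for $C\ge9$. For the other two, use $\alpha^3+\beta^3\ge\sigma^3/4$ and~\eqref{eq:small}:
\[
\frac{(F+2\epsilon\gamma)\Lambda}{\epsilon\ell}\le\frac1{\sqrt C}+2\sqrt C\,\frac{\gamma\sigma}{m},\qquad
\frac{Nd\ell}{\chi\gamma}\le\frac{12C\sigma^3e^\sigma}{\rho}\le12Ce^{8\sigma}.
\]
By~\eqref{eq:absorb}, both conditions hold once $C$ is large and then $c$ is small. The parameters are thus admissible, and Theorem~\ref{thm:global} gives (a).

In case (b), C3 holds because $T\le\bar T$. Moreover $\eta\rho\bar T=12C^2\sigma^4D/\ell$, so
\[
N\gamma\cdot\max\{L/\epsilon,\ \eta\rho\bar T\}\le144C^3\,\gamma\sigma^7/m.
\]
Together with~\eqref{eq:absorb} and the bound on $\norm{\x_0^\perp}$, this gives C2 for small $c$. Theorem~\ref{thm:main} gives (b).
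\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:square}]
The first two conditions in~\eqref{eq:adm} hold by construction. From~\eqref{eq:TN}, $T=O(\Lambda DK)=O(\Lambda^2D/(\eta\mu))$ and $N=O(\Lambda D)$, with constants independent of $C$. Hence $Nd\ell/(\chi\gamma)=O(\Lambda e^{\Lambda/C})$, which is at most $e^\Lambda$ for large $C$, since $\Lambda\ge C$.
\end{proof}

\section{Conclusion}
The theorem of Ma, Liang and Fattahi rests on three elementary facts. A trajectory that barely lowers $f$ is short. Two short trajectories that begin to separate keep separating at nearly the same rate. A small deviation rate keeps every run near $\cM$. The second fact follows from the symmetry of the Hessian and Cauchy--Schwarz, and proving it this way also saves two logarithms. We have not revisited the local refinement and the application to matrix sensing that~\cite{MLF25} builds on the theorem.

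\paragraph{Beyond gradient descent.}
Inequality~\eqref{eq:key} needs update matrices that are symmetric and vary slowly. Momentum breaks the first property and stochastic gradients break the second. It would be interesting to find a substitute in either setting.

\end{document}
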